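\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{On the price of monotonicity in data-driven mixed-integer programming with unequal sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear mixed-integer programs whose expected costs are estimated from data, with a separate sample size for each cost coefficient. Ketkov and Shilov observed numerically that distributionally robust decisions for such programs can improve when part of the data is discarded. We ask whether this effect can be avoided, and at what cost. A prescription rule is \emph{monotone} if, under every distribution, an extra observation of any coefficient never increases its expected loss. For every feasible polytope, with $N$ vertices, we construct an exactly monotone rule whose regret matches the standard bound for sample average approximation up to an absolute constant. Monotonicity is nevertheless not free. Among instances where the midpoints of the supports give all decisions the same cost, the worst ratio between the regret of the best monotone rule and the minimax regret has order exactly $\sqrt{\ln N}$. This order is attained by a shortest path problem and persists for arbitrarily large samples. For general binary programs the ratio can be polynomial in the number of variables. On the same instances the ratio is bounded when the sample sizes are equal and not too small.
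\end{abstract}

\section{Introduction}
Suppose that a decision-maker wishes to solve
\begin{equation}\label{eq:problem}
\min_{x\in X} f(x,\Q):=\sum_{a=1}^n \E_{\Q}\{c_a\}\,x_a,
\end{equation}
where $X$ is a mixed-integer set and the distribution $\Q$ of the cost vector is unknown. The available information consists of $T_a$ observations of each coefficient $c_a$. The numbers $T_a$ may differ, as they do when some arcs of a network have been measured more often than others.

Ketkov and Shilov \cite{KS} proposed a distributionally robust optimization (DRO) approach to this problem, with one relative entropy ball for each coefficient. Their experiments contain a surprise \cite[Section 4.3]{KS}. Additional observations of some arcs did not improve the prescribed paths, and in some settings much better paths were obtained by cutting every sample down to the smallest size. This leaves it unclear whether the surplus data were mishandled by one particular method, or whether there is an obstacle that every method must face.

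\subsection{Related literature}
The model of \cite{KS} builds on Van Parys et al.\ \cite{VP}, who seek the smallest cost prediction that is rarely too optimistic; see also \cite{Sutter,BVP}. That criterion does not compare the decisions made at different sample sizes. Neither do error bounds for sample average approximation (SAA) \cite{Kleywegt}, or minimax results for offline bandits with unequal samples \cite{Xiao}: an upper bound may decrease while the loss itself increases. In ranking and selection it has long been known that the probability of selecting the best population by its sample mean can drop when one sample grows \cite{TW,Peng}.

The closest work is on monotone learning. Devroye et al.\ \cite{DGL} and Viering et al.\ \cite{Viering} asked for learning rules whose expected risk decreases with the sample size. Mhammedi \cite{Mhammedi} obtained this property for general bounded losses, but only with high probability or up to an additive error. Pestov \cite{Pestov} found an exactly monotone consistent classifier. Bousquet et al.\ \cite{Bousquet} showed that every classification rule can be made exactly monotone, losing a constant factor in the sample size $T$ and $O(\sqrt{\ln T/T})$ in the risk. These results concern a single sample size. Several sample sizes can be reduced to one by truncation, but Example~\ref{ex:trunc} shows that this may lose a factor of order $\sqrt n$ even with two feasible decisions.

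\subsection{Our approach and contribution}
We call a rule monotone if its expected loss is nonincreasing in each $T_a$ separately, for every $\Q$. Let $N$ be the number of vertices of the convex hull of $X$. We address three questions.
\begin{itemize}
\item[\textbf{Q1.}] Is there a monotone rule that makes effective use of unequal samples?
\item[\textbf{Q2.}] How much worse than the minimax rule must a monotone rule be?
\item[\textbf{Q3.}] Is this loss caused by the inequality of the sample sizes?
\end{itemize}

Theorem~\ref{th:upper} answers \textbf{Q1}. For every $X$ it gives a randomized monotone rule that satisfies the usual regret bound for SAA up to an absolute constant. Monotonicity holds at all sample sizes and has no error term. We are not aware of an earlier result of this kind for general feasible sets.

Theorems~\ref{th:lower} and~\ref{th:price} answer \textbf{Q2}. The worst-case factor is $\Theta(\sqrt{\ln N})$, and it can be polynomial in $n$ for binary programs. In particular, the conversion theorem of \cite{Bousquet} has no constant-factor analogue for several sample sizes. The reason is that a monotone rule cannot exploit a knowledge of \emph{which} coefficients are poorly sampled, because these can be revealed to it one group at a time.

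As to \textbf{Q3}, on the instances that give the lower bound our rule is within a constant factor of minimax when the samples have a common size that is not too small. On suitable unequal samples, every monotone rule is essentially no better than truncation.

Several ingredients are borrowed. Holding back a small reserve of performance, which is released as the sample grows, is the device of \cite{Bousquet}. Moving probability in proportion to an observed payoff difference, so that the expected improvement is a square, appears in Schlag \cite{Schlag}. We also use exponential weights \cite{CBL}, a Stein-type identity in the spirit of \cite{GR}, and the second moment method for sparse alternatives \cite{IS}. The descent along a tree in our lower bound resembles the adversary of \cite{Littlestone}.

Section~\ref{sec:problem} states the problem, Section~\ref{sec:solution} constructs the rule, and Section~\ref{sec:instances} proves the lower bounds. Section~\ref{sec:conclusion} lists limitations and open questions. Two proofs are placed in the appendix.

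\medskip\noindent\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, $\A=[n]$, $\T=(T_1,\dots,T_n)$ and $T_{\min}=\min_a T_a$. Vectors are compared component-wise, $e_a$ is a unit vector, and $\mathbf 1$ is the vector of ones. The Euclidean norm is $\|\cdot\|$, and $t_\pm=\max\{\pm t,0\}$.

\section{Problem formulation}\label{sec:problem}
\subsection{Modeling assumptions and terminology}
We work under the following assumptions.
\begin{itemize}
\item[\textbf{A1.}] Each $c_a$ takes values in a known finite set $\mathcal S_a$, with smallest element $\underline z_a$ and largest element $\overline z_a$. We put $\Delta_a=\overline z_a-\underline z_a>0$.
\item[\textbf{A2.}] The convex hull of $X$ is a polytope. Its vertex set $V\subseteq X$ has $N\ge2$ elements.
\item[\textbf{A3.}] The data consist of $T_a\ge1$ draws from the marginal distribution of each $c_a$, and all draws are independent.
\end{itemize}
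Assumption \textbf{A3} means that the coefficients are measured separately; the joint distribution $\Q$ is arbitrary. An \emph{instance} consists of $X$ and the sets $\mathcal S_a$. It is \emph{balanced} if $\sum_a(\underline z_a+\overline z_a)x_a$ is constant on $X$. The layered shortest path instances of \cite{KS} are balanced. So are their knapsack instances, once the dominated decisions with more than the required number of items are removed.

\begin{definition}[\textbf{Prescription rule and regret}]
A \emph{prescription rule} $\hat x$ assigns a possibly random element of $X$ to every $\T$ and every data set of size $\T$. Its \emph{regret} is
\[
R(\hat x,\Q,\T)=\E f(\hat x,\Q)-\min_{x\in X}f(x,\Q).
\]
Its worst-case regret is $R(\hat x,\T)=\sup_{\Q}R(\hat x,\Q,\T)$. The \emph{minimax regret} is $R^*(\T)=\inf_{\hat x}R(\hat x,\T)$.
\end{definition}

\begin{definition}[\textbf{Monotonicity}]
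A rule $\hat x$ is \emph{monotone} if $R(\hat x,\Q,\T')\le R(\hat x,\Q,\T)$ for all $\Q$ and all $\T'\ge\T$.
\end{definition}

When the optimal value of \eqref{eq:problem} is positive, this says that the expectation of the nominal relative loss used in \cite{KS} is nonincreasing in every $T_a$.

\begin{example}[\textbf{The DRO rule is not monotone}]\label{ex:dro}
Let $X=\{e_1,e_2\}$ and $\mathcal S_1=\mathcal S_2=\{1,2\}$. For a decay rate $r>0$, the rule of \cite{KS} with equal weights uses the radii
\[
r_a=\big(2\ln(T_a+1)+rT_{\min}+\ln2\big)/T_a.
\]
It minimizes the largest mean of a distribution $\Q_a$ with $D_{KL}(\widehat\Q_a\Vert\Q_a)\le r_a$, where $\widehat\Q_a$ is the empirical marginal. Let $c_1=1$ surely, and let $c_2=2$ with probability $q\in(0,1-e^{-r})$. Then $e_1$ is optimal, and its robust cost is $2-e^{-r_1}$.

At $\T=(k,k)$ the rule selects $e_1$ whenever all observations of $c_2$ equal $2$. Its regret is therefore at most $q(1-q^k)$. At $\T=(k,k')$ with $k'\to\infty$ we have $r_1>r$ and $r_2\to0$. The robust cost of $e_2$ tends in probability to $1+q<2-e^{-r}$, so the regret tends to the larger value $q$. \hfill$\square$
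\end{example}

\subsection{The monotone prescription problem}
A rule that ignores the data is monotone, so monotonicity has to be weighed against accuracy. We define the \emph{price of monotonicity} of a balanced instance as
\begin{equation}\label{eq:price}
\Pi=\inf_{\hat x\text{ monotone}}\ \sup_{\T:\,T_{\min}\ge3}\ \frac{R(\hat x,\T)}{R^*(\T)}.
\end{equation}
The threshold $3$ allows each sample to be split into three parts. Any larger threshold leads to the same results. The relevant noise level is
\[
v(\T)=\max_{x,x'\in V}\sum_{a\in\A}\frac{\Delta_a^2(x_a-x_a')^2}{T_a}.
\]

We use two standard facts. First, let $\xi$ be the centered mean of $k$ draws from an interval of length $\Delta$. The draws may be independent, or taken without replacement from a finite population. Then $\E e^{t\xi}\le e^{t^2\Delta^2/(8k)}$ for all real $t$ \cite{Hoeffding}. Second, by Jensen's inequality,
\begin{equation}\label{eq:max}
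\E e^{t\xi_j}\le e^{t^2\nu/8}\ \text{ for all }t\text{ and }j\in[K]\quad\Longrightarrow\quad \E\max_j\xi_j\le\sqrt{\nu\ln K/2}.
\end{equation}
The next proposition is routine and fixes the benchmarks. Here SAA returns a vertex with the smallest empirical cost.

\begin{proposition}\label{pr:bench}
The worst-case regret of SAA is at most $\sqrt{v(\T)\ln N/2}$. For a balanced instance, $R^*(\T)\ge\sqrt{v(\T)}/16$.
\end{proposition}
\begin{proof} See Appendix~\ref{sec:app}. \end{proof}

\begin{example}[\textbf{Truncation}]\label{ex:trunc}
Let $X$ consist of two disjoint paths with $n/2$ arcs each, and let every support be $\{1,2\}$. Give one arc $k$ observations and every other arc $nk$ observations. Then $v(\T)\le2/k$, so $R^*(\T)\le1/\sqrt k$. A rule that keeps only $k$ observations per arc has worst-case regret at least $R^*(k\mathbf 1)\ge\sqrt{n/k}/16$. \hfill$\square$
\end{example}

\section{Solution techniques}\label{sec:solution}
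The goal of this section is the following result. It does not require a balanced instance.

\begin{theorem}\label{th:upper}
For every instance there is a monotone rule $\hat x_M$, depending only on $\T$ and the empirical marginal distributions, such that
\[
R(\hat x_M,\T)\le7400\sqrt{v(\T)\ln(eN)}\qquad\text{whenever }T_{\min}\ge3.
\]
\end{theorem}

Section~\ref{sub:rule} defines the rule, Section~\ref{sub:one} studies the effect of one observation, and Section~\ref{sub:proof} completes the proof. We make no attempt to optimize the constants.

\subsection{Construction of the rule}\label{sub:rule}
Put
\[
\ell=\ln(eN),\qquad b=400\ell,\qquad \eps=e^{-b/4},\qquad \Lambda=8Nb.
\]
Since $N,\ell\le e^\ell$ and $\ell\ge1$, we have
\begin{equation}\label{eq:small}
N^2\Lambda^2e^{23\ell}\eps\le 3200^2e^{-71\ell}\le1.
\end{equation}
Every smallness condition on $\eps$ used below follows from \eqref{eq:small}.

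Let $\bar x=N^{-1}\sum_{x\in V}x$. Fix subsample sizes $\kk\in\mathbb Z_{>0}^n$ and a scale $\lambda>0$. Let $\tilde c_a$ be the mean of $k_a$ observations of $c_a$, plus an independent centered normal variable of variance $\Delta_a^2/k_a$. For $x\in V$ define
\[
\theta_x=\frac1\lambda\sum_a\E\{c_a\}(\bar x_a-x_a),\qquad
Y_x=\frac1\lambda\sum_a\tilde c_a(\bar x_a-x_a),\qquad
s_x=\frac1{\lambda^2}\sum_a\frac{\Delta_a^2(\bar x_a-x_a)^2}{k_a}.
\]
Thus $\lambda\theta_x$ is the saving of $x$ over a uniformly random vertex, and $Y_x$ is an unbiased estimate of $\theta_x$. We have $\sum_x\theta_x=0$, and Hoeffding's bound gives
\begin{equation}\label{eq:sg}
\E e^{t(Y_x-\theta_x)}\le e^{t^2s_x}\qquad\forall t\in\mathbb R,\ \forall x\in V.
\end{equation}
Write $\theta^*=\max_x\theta_x\ge0$. The pair $(\kk,\lambda)$ is \emph{admissible} if $s_x\le\ell$ for all $x\in V$.

For $y\in\mathbb R^V$ and $s\in\mathbb R_{\ge0}^V$ introduce the functions
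\begin{gather*}
W_x=e^{y_x-11s_x-b},\qquad Z=\sum_{x\in V}W_x,\qquad L=\ln(1+Z),\qquad \pi_x=W_xe^{-L},\\
g_x=\frac1{\ell+y_x^2+9s_x},\qquad
g_\circ=\frac1{\Lambda^2+\sum_x(y_x^2+9s_x)},\qquad
\gamma=2-\frac1{N\ell}\sum_xs_x.
\end{gather*}
For an admissible pair, $1\le\gamma\le2$.

If $T_{\min}<3$, the rule $\hat x_M$ returns a uniformly random vertex. Otherwise it proceeds as follows.
\begin{enumerate}
\item Set $k_a=\lfloor T_a/3\rfloor$. Let $\lambda=\lambda(\T)$ be the smallest number $8^j$, $j\in\mathbb Z$, for which $(\kk,\lambda)$ is admissible.
\item From each sample draw three disjoint subsamples of size $k_a$ uniformly at random, independently over $a$. With independent normal noise they give three vectors $Y^1,Y^2,Y^3$. Unconditionally, these are independent copies of $Y$.
\item With $L$ and $\pi_x$ evaluated at $(Y^1,s)$, put
\begin{equation}\label{eq:p}
p_x=Y_x^3\Big[(1+L)\,\pi_x\,g_x(Y^2,s)+\eps\gamma\,g_\circ(Y^2,s)\Big],\qquad \bar p_x=\E\{p_x\mid\text{data}\}.
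\end{equation}
\item Return $x\in V$ with probability $P_x=\bar p_x+\frac1N\big(1-\sum_{x'\in V}\bar p_{x'}\big)$.
\end{enumerate}

The variables $p_x$ are signed and unbounded. Averaging over the split and the normal noise is what makes the last step legitimate.

\begin{proposition}\label{pr:feasible}
For every data set, $(P_x)_{x\in V}$ is a probability distribution.
\end{proposition}
\begin{proof} See Appendix~\ref{sec:app}. \end{proof}

The conditional expectation in \eqref{eq:p} depends on the data only through $\T$ and the empirical marginals. To compute the expected loss, define for every admissible pair
\begin{gather}
\rho_x=\theta_x^2\,\E g_x(Y,s),\qquad \rho_\circ=\|\theta\|^2\,\E g_\circ(Y,s),\qquad H=(1+L)\sum_{x\in V}\pi_x\rho_x,\nonumber\\
\Gamma(\kk,\lambda)=\E H(Y,s)+\eps\gamma\rho_\circ\ \ge0.\label{eq:Gamma}
\end{gather}
We regard $H$ as a function of $(y,s)$ with fixed coefficients $\rho_x$. Since $\sum_x\theta_x=0$ and $Y^1,Y^2,Y^3$ are independent, $\sum_x\theta_x\E P_x=\sum_x\theta_x\E p_x=\Gamma$. Hence
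\begin{equation}\label{eq:loss}
\E f(\hat x_M,\Q)=f(\bar x,\Q)-\lambda\Gamma(\kk,\lambda),\qquad R(\hat x_M,\Q,\T)=\lambda\big(\theta^*-\Gamma(\kk,\lambda)\big).
\end{equation}

This formula explains the design. The factor $Y_x^3$ makes the contribution of every vertex nonnegative. The factor $g_x$ makes $\rho_x$ close to one for every good vertex, so the saving hardly depends on which good vertex receives the weight. What remains is essentially $L$, a soft maximum of pessimistic estimates, and this improves on average with each observation. The last term of \eqref{eq:Gamma} is a reserve that pays for the errors in this description.

\subsection{The effect of one observation}\label{sub:one}
For $u\in\mathbb R^V$ let $\partial_u$ denote the derivative in $y$ along $u$. For a function $\Phi(y,s)$ put
\[
\mathcal L_u\Phi=\tfrac32\big(\partial_u^2\Phi\big)_++\sum_{x\in V}u_x^2\,\frac{\partial\Phi}{\partial s_x}.
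\]

\begin{proposition}[\textbf{Comparison}]\label{pr:compare}
Fix $\lambda>0$ and $a\in\A$. Let $(Y,s)$ correspond to $\kk$ and $(Y',s')$ to $\kk+e_a$. Put
\[
\sigma^2=\frac1{k_a}-\frac1{k_a+1},\qquad u_x=\frac{\Delta_a(\bar x_a-x_a)}{\lambda}.
\]
There are pairs $(Y(t),s(t))$, $t\in[0,1]$, each satisfying \eqref{eq:sg}, such that
\[
\E\Phi(Y,s)-\E\Phi(Y',s')\le\sigma^2\int_0^1\E\,\mathcal L_u\Phi(Y(t),s(t))\,dt
\]
for every smooth $\Phi$ whose derivatives of order at most two grow at most polynomially.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Let $\eta\in[-1,1]$ be centered, let $G$ be an independent standard normal variable, and put $U=\eta+G$. We claim that
\begin{equation}\label{eq:stein}
\E\{UF(U)\}\le3\,\E\{F'(U)_+\}
\end{equation}
whenever $F$ and $F'$ are continuous and of polynomial growth. Integration by parts gives $\E\{GF(U)\}=\E F'(U)$. Since $\E\{\eta F(G)\}=0$,
\[
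\E\{\eta F(U)\}=\int_0^1\E\{\eta^2F'(\tau\eta+G)\}\,d\tau\le\int_0^1\E\{F'(\tau\eta+G)_+\}\,d\tau.
\]
Let $\phi$ be the standard normal density. For $\tau\in[0,1]$ the density of $\tau\eta+G$ at $w$ is
\[
\phi(w)\,\E e^{\tau\eta w-\tau^2\eta^2/2}\le\phi(w)\,\E e^{\tau\eta w}\le\phi(w)\,\E e^{\eta w}\le\sqrt e\,\phi(w)\,\E e^{\eta w-\eta^2/2}.
\]
The middle inequality holds because $\E e^{\tau\eta w}$ is convex in $\tau$ and has zero derivative at $0$. The last expression is $\sqrt e$ times the density of $U$. As $1+\sqrt e\le3$, this proves \eqref{eq:stein}.

\textbf{Step 2.} Delete a uniformly chosen one of the $k_a+1$ observations of $c_a$ used in $Y'$. Write the resulting change of the sample mean as $\Delta_a\sigma\eta$. Given the observations and $Y'$, the variable $\eta$ is centered. Also $|\eta|\le1$, since the change is at most $\Delta_a/(k_a+1)\le\Delta_a\sigma$ in absolute value. With a fresh $G$ and $U=\eta+G$, set
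\[
Y(t)=Y'+\sqrt t\,\sigma Uu,\qquad s_x(t)=s_x'+t\sigma^2u_x^2.
\]
Then $Y(1)$ has the law of $Y$, and $s(1)=s$. Conditionally we have $\E e^{\tau U}\le e^{\tau^2}$, so $(Y(t),s(t))$ satisfies \eqref{eq:sg}. For $t>0$,
\[
\frac d{dt}\E\Phi(Y(t),s(t))=\frac\sigma{2\sqrt t}\,\E\{U\,\partial_u\Phi\}+\sigma^2\,\E\sum_xu_x^2\frac{\partial\Phi}{\partial s_x}.
\]
Apply \eqref{eq:stein} conditionally to $F(w)=\partial_u\Phi(Y'+\sqrt t\,\sigma wu,s(t))$, for which $F'=\sqrt t\,\sigma\,\partial_u^2\Phi$. The derivative is then at most $\sigma^2\E\mathcal L_u\Phi$, and it remains to integrate.
\end{proof}

\begin{proposition}\label{pr:rho}
For fixed $\lambda$, the numbers $\rho_x$ and $\rho_\circ$ are nondecreasing in $\kk$. For an admissible pair,
\begin{equation}\label{eq:rho}
\frac{\theta_x^2}{\theta_x^2+12\ell}\le\rho_x\le\frac{\theta_x^2}{\theta_x^2+\ell},\qquad
\frac{\|\theta\|^2}{\|\theta\|^2+2\Lambda^2}\le\rho_\circ\le\frac{\|\theta\|^2}{\|\theta\|^2+\Lambda^2}.
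\end{equation}
\end{proposition}

\begin{proof}
Both $g_x$ and $g_\circ$ have the form $g=\big(\beta+\sum_{x\in I}(y_x^2+9s_x)\big)^{-1}$ with $\beta>0$ and $I\subseteq V$. By the Cauchy--Schwarz inequality,
\[
\partial_u^2g=-2\|u_I\|^2g^2+8(y_I^\top u_I)^2g^3\le6\|u_I\|^2g^2,\qquad\sum_xu_x^2\frac{\partial g}{\partial s_x}=-9\|u_I\|^2g^2.
\]
Thus $\mathcal L_ug\le0$, and $\E g(Y,s)$ is nondecreasing in $\kk$ by Proposition~\ref{pr:compare}. Its limit as all $k_a\to\infty$ is $(\beta+\|\theta_I\|^2)^{-1}$, which gives the upper bounds. By \eqref{eq:sg} the variance of $Y_x$ is at most $2s_x$. Jensen's inequality therefore gives $\E g\ge(\beta+\|\theta_I\|^2+11|I|\ell)^{-1}$. The lower bounds follow, since $11N\ell\le\Lambda^2$.
\end{proof}

The function $H$ need not satisfy $\mathcal L_uH\le0$. We show that the violation is exponentially small on average. Just as importantly, it vanishes as the expected costs of all decisions approach a tie.

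\begin{proposition}\label{pr:H}
Let $H$ be defined by an admissible pair, and put $\rho_{\max}=\max_{x\in V}\rho_x$. Let $(\widetilde Y,\tilde s)$, with $\tilde s\ge0$, be any pair satisfying \eqref{eq:sg}. Then, with all functions evaluated at $(\widetilde Y,\tilde s)$,
\[
\E H\ge\E L-1,\qquad \E\,\mathcal L_uH\le16N\eps^2\rho_{\max}\|u\|^2\quad\forall u\in\mathbb R^V.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1.} By \eqref{eq:sg}, $\E W_x\le e^{\theta_x-b}$. We first show that
\begin{equation}\label{eq:E}
\mathcal E:=\sum_{x\in V}\pi_x\Big((1+L)(1-\rho_x)-\tfrac12\Big)_+\qquad\text{satisfies}\qquad\E\,\mathcal E\le N\eps^2.
\end{equation}
The summand of $x$ is at most $W_x(1+L)e^{-L}\le W_x$. If $\theta_x\le b/2$, its mean is therefore at most $e^{-b/2}=\eps^2$. If $\theta_x>b/2=200\ell$, then \eqref{eq:rho} gives
\begin{equation}\label{eq:good}
1-\rho_x\le\frac{12\ell}{\theta_x^2}\le\frac1{8\theta_x}.
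\end{equation}
The summand then vanishes unless $1+L>4\theta_x$. In that event $(1+L)e^{-L}\le2e^{-L/2}\le2e^{1/2-2\theta_x}\le e^{-\theta_x}$. So its mean is at most $e^{-\theta_x}\E W_x\le e^{-b}$, and \eqref{eq:E} follows.

Add an index $0$ with $\pi_0=e^{-L}$ and $u_0=\rho_0=0$. Then $\pi$ is a probability distribution on $V\cup\{0\}$, and we write $\langle\cdot\rangle$ for averages under it. Since $(1+L)e^{-L}\le1$,
\begin{equation}\label{eq:defect}
(1+L)\big(1-\langle\rho\rangle\big)=(1+L)e^{-L}+\sum_{x\in V}\pi_x(1+L)(1-\rho_x)\le\tfrac32+\mathcal E.
\end{equation}
Hence $H=(1+L)\langle\rho\rangle\ge L-\frac12-\mathcal E$, which proves the first assertion.

\textbf{Step 2.} Direct differentiation gives
\begin{align*}
\frac{\partial H}{\partial s_x}&=-11\pi_x\big[\rho_x+L(\rho_x-\langle\rho\rangle)\big],\\
\partial_u^2H&=\langle\rho\rangle\operatorname{Var}_\pi(u)+2\langle u\rangle\operatorname{Cov}_\pi(\rho,u)+(1+L)\big\langle(\rho-\langle\rho\rangle)(u-\langle u\rangle)^2\big\rangle.
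\end{align*}
Put $q=\langle u^2\rangle$. Both $\operatorname{Var}_\pi(u)$ and $\langle u\rangle^2$ are at most $q$, and $\operatorname{Var}_\pi(\rho)\le\rho_{\max}^2/4$. Therefore
\begin{equation}\label{eq:second}
\big(\partial_u^2H\big)_+\le q\,\big[2\rho_{\max}+(1+L)(\rho_{\max}-\langle\rho\rangle)\big].
\end{equation}

\textbf{Step 3.} Suppose that $\theta^*\le b/2$. We use $\partial H/\partial s_x\le11\pi_xL\rho_{\max}$ and $q\le e^{-L}Z\|u\|^2$. Together with \eqref{eq:second} these give
\[
\mathcal L_uH\le\rho_{\max}\,q\,\big(\tfrac32(3+L)+11L\big)\le\tfrac{25}2\rho_{\max}\|u\|^2Z.
\]
The assertion follows, since $\E Z\le N\eps^2$ in this case.

Suppose now that $\theta^*>b/2$. By \eqref{eq:defect} and \eqref{eq:second}, $(\partial_u^2H)_+\le q(\frac72+\mathcal E)$. As $\langle\rho\rangle\le1$,
\[
\rho_x+L(\rho_x-\langle\rho\rangle)\ge1-(1+L)(1-\rho_x)\ge\tfrac12-\Big((1+L)(1-\rho_x)-\tfrac12\Big)_+.
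\]
Using $q\le\|u\|^2$, we obtain
\[
\mathcal L_uH\le\tfrac{21}4q+\tfrac32\|u\|^2\mathcal E-\tfrac{11}2q+11\|u\|^2\mathcal E\le\tfrac{25}2\|u\|^2\mathcal E.
\]
Here $\rho_{\max}\ge7/8$ by \eqref{eq:good}, so \eqref{eq:E} completes the proof.
\end{proof}

\subsection{Monotonicity and the regret bound}\label{sub:proof}
\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix $\Q$.

\textbf{Step 1: more data at a fixed scale.} Let $(\kk,\lambda)$ be admissible. Then so is $(\kk+e_a,\lambda)$, and we claim that
\begin{equation}\label{eq:monok}
\Gamma(\kk+e_a,\lambda)\ge\Gamma(\kk,\lambda).
\end{equation}
Use the notation of Proposition~\ref{pr:compare}, and let $H$, $\rho_x$, $\rho_\circ$, $\gamma$ belong to $\kk$. Passing to $\kk+e_a$ increases $\gamma$ by $\sigma^2\|u\|^2/(N\ell)$. By Proposition~\ref{pr:rho} it does not decrease $\rho_x$ or $\rho_\circ$, which enter \eqref{eq:Gamma} with nonnegative weights. Hence Propositions~\ref{pr:compare} and~\ref{pr:H} give
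\begin{align*}
\Gamma(\kk+e_a,\lambda)-\Gamma(\kk,\lambda)&\ge\E H(Y',s')-\E H(Y,s)+\frac{\eps\sigma^2\|u\|^2}{N\ell}\rho_\circ\\
&\ge\eps\sigma^2\|u\|^2\Big(\frac{\rho_\circ}{N\ell}-16N\eps\rho_{\max}\Big).
\end{align*}
By \eqref{eq:rho}, $\rho_{\max}\le\|\theta\|^2/(\|\theta\|^2+\ell)\le2\Lambda^2\rho_\circ/\ell$. Since $32N^2\Lambda^2\eps\le1$, the last bracket is nonnegative.

\textbf{Step 2: a lower bound on the saving.} For every $x$ we have $L\ge\ln W_x$. For an admissible pair this gives $\E L\ge\theta^*-11\ell-b$. By Proposition~\ref{pr:H},
\begin{equation}\label{eq:saving}
\Gamma(\kk,\lambda)\ge\theta^*-412\ell.
\end{equation}

\textbf{Step 3: a finer scale.} Let $(\kk,\lambda/8)$ be admissible. Then so is $(\kk,\lambda)$, and we claim that
\begin{equation}\label{eq:monol}
\tfrac\lambda8\,\Gamma(\kk,\lambda/8)\ge\lambda\,\Gamma(\kk,\lambda).
\end{equation}
Let $\theta$ belong to the scale $\lambda$, so that $8\theta$ belongs to $\lambda/8$.

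If $\theta^*>b/2$, then $H\le1+L$ and Jensen's inequality give
\[
\Gamma(\kk,\lambda)\le1+\ln\big(1+Ne^{\theta^*-b}\big)+2\eps\le1+\theta^*-\tfrac b2+N\eps^2+2\eps\le\theta^*-\tfrac b4.
\]
On the other hand, \eqref{eq:saving} gives $\frac18\Gamma(\kk,\lambda/8)\ge\theta^*-52\ell\ge\theta^*-b/4$.

If $\theta^*\le b/2$, then $\sum_x\theta_x=0$ implies $\|\theta\|\le2\sum_x(\theta_x)_+\le Nb$, that is, $\|8\theta\|\le\Lambda$. We have $H\le\rho_{\max}Z\le\|\theta\|^2Z$. By \eqref{eq:rho} and \eqref{eq:small},
\[
\Gamma(\kk,\lambda)\le\|\theta\|^2\Big(N\eps^2+\frac{2\eps}{\Lambda^2}\Big)\le\frac{8\eps\|\theta\|^2}{3\Lambda^2}\le\frac\eps8\cdot\frac{\|8\theta\|^2}{\|8\theta\|^2+2\Lambda^2}\le\tfrac18\Gamma(\kk,\lambda/8).
\]
This proves \eqref{eq:monol}.

\textbf{Step 4: conclusion.} Let $\T'\ge\T$ and $T_{\min}\ge3$. The corresponding parameters satisfy $\kk'\ge\kk$ and $\lambda'\le\lambda$. Pass from $(\kk,\lambda)$ to $(\kk',\lambda)$ by \eqref{eq:monok}, and then to $(\kk',\lambda')$ by \eqref{eq:monol}. All intermediate pairs are admissible, so the expected loss \eqref{eq:loss} does not increase. If $T_{\min}<3$, the expected loss at $\T$ is $f(\bar x,\Q)$, and it is no larger at $\T'$ because $\Gamma\ge0$. Thus $\hat x_M$ is monotone.

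Finally, let $T_{\min}\ge3$. Then $k_a\ge T_a/5$, and convexity gives $\lambda^2\max_xs_x\le5v(\T)$. The minimality of $\lambda$ gives $64\max_xs_x>\ell$, so $\lambda^2\ell<320\,v(\T)$. By \eqref{eq:loss} and \eqref{eq:saving}, the regret is at most $412\ell\lambda\le412\sqrt{320\,v(\T)\ell}\le7400\sqrt{v(\T)\ell}$.
\end{proof}

\section{Worst-case study}\label{sec:instances}
Theorem~\ref{th:upper} always pays the factor $\sqrt{\ln N}$, whereas SAA can do much better when few coefficients are poorly sampled. We now show that every monotone rule has this weakness.

\subsection{Test instances}
Fix integers $h,B\ge1$ and put $m=8h^3$. Consider the complete $m$-ary tree of depth $h$, whose arcs lie on the levels $1,\dots,h$. A \emph{block tree} assigns a set of $B$ indices from $\A$, called a block, to each arc. The blocks of two distinct arcs must be disjoint if the arcs leave the same node or lie on different levels.

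Each root-to-leaf path defines a decision, namely the incidence vector of the union of its blocks. Let $X$ be the set of these $N=m^h$ distinct binary vectors, and let every support be $\{1,2\}$. Each decision has $hB$ ones, so the instance is balanced.

For a root-to-leaf path $P$, let $\mathcal N(P)$ be the union of the blocks of all arcs leaving a node of $P$. Given integers $k'\ge k$, let $\T^P$ equal $k$ on $\mathcal N(P)$ and $k'$ elsewhere.

\begin{proposition}\label{pr:descent}
Let $k'\ge k\ge\ln m$. Suppose that $\hat x$ satisfies the monotonicity inequality for sample size vectors in $\{k,k'\}^n$. Then there is a path $P$ with
\[
R(\hat x,\T^P)\ge\frac h7\sqrt{\frac{B\ln m}k}.
\]
\end{proposition}

\begin{proof}
For $\mu\in[0,\frac12]^n$, let $c_a$ equal $1$ with probability $\frac12+\mu_a$. The expected cost of $x$ is then $\frac32hB-\mu^\top x$. By assumption, $F(\mu,\T):=\E\,\mu^\top\hat x$ is nondecreasing in $\T\in\{k,k'\}^n$. Put $\delta=\sqrt{\ln m/(12kB)}<\frac12$.

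We build a path one arc at a time. After $t$ steps, $\mu^t$ equals $\delta$ on the blocks of the chosen arcs and zero elsewhere. The vector $\T^t$ equals $k$ on the blocks of these arcs and of their siblings, and $k'$ elsewhere. We maintain the inequality
\begin{equation}\label{eq:inv}
F(\mu^t,\T^t)\le t\delta B/2,
\end{equation}
which is trivial for $t=0$.

Let $t<h$, and let $\mathcal B_1,\dots,\mathcal B_m$ be the blocks of the arcs leaving the current node. Lowering their sample sizes to $k$ gives $\T^{t+1}$, \emph{whichever arc is chosen next}. By monotonicity,
\begin{equation}\label{eq:usemono}
F(\mu^t,\T^{t+1})\le F(\mu^t,\T^t).
\end{equation}
Put $\mu^{(j)}=\mu^t+\delta\mathbf 1_{\mathcal B_j}$. Let $J_j$ be the likelihood ratio of $\mu^{(j)}$ against $\mu^t$ for data of size $\T^{t+1}$. Under $\mu^t$ the variables $J_1,\dots,J_m$ are independent with mean one, and
\[
\E J_j^2=(1+4\delta^2)^{kB}\le m^{1/3}.
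\]
Their average $\bar J$ and their maximum therefore satisfy
\[
\E|\bar J-1|\le m^{-1/3},\qquad \frac1m\E\max_jJ_j\le\frac1m\Big(\sum_j\E J_j^2\Big)^{1/2}\le m^{-1/3}.
\]
Every $x\in X$ has $0\le(\mu^t)^\top x\le t\delta B$ and $\sum_j\mathbf 1_{\mathcal B_j}^\top x\le B$. With expectations taken under $\mu^t$, it follows that
\begin{align*}
\frac1m\sum_jF(\mu^{(j)},\T^{t+1})&=\E\big\{\bar J\,(\mu^t)^\top\hat x\big\}+\frac\delta m\,\E\sum_jJ_j\mathbf 1_{\mathcal B_j}^\top\hat x\\
&\le F(\mu^t,\T^{t+1})+(t+1)\delta Bm^{-1/3}.
\end{align*}
The last term is at most $\delta B/2$, because $m^{1/3}=2h$. In view of \eqref{eq:usemono}, some arc $j$ preserves \eqref{eq:inv}.

After $h$ steps we have a path $P$ with $\T^h=\T^P$. Its own decision attains $(\mu^h)^\top x=h\delta B$. By \eqref{eq:inv} the regret is at least $h\delta B/2$. The claim follows, since $2\sqrt{12}<7$.
\end{proof}

\subsection{Results and discussion}
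\begin{theorem}\label{th:lower}
For every $h\ge1$ the following instances exist.
\begin{itemize}
\item[(i)] A balanced shortest path instance with $N=(8h^3)^h$ paths and $\Pi\ge\frac1{21}\sqrt{\ln N}$.
\item[(ii)] A balanced instance with $X\subseteq\{0,1\}^n$, $n=8h^5\lceil h\ln(8h^3)\rceil$, and $\Pi\ge\frac1{27}(n/\ln n)^{1/12}$.
\end{itemize}
Both bounds remain valid if, for an arbitrary $T_0$, monotonicity is required and the ratio in \eqref{eq:price} is evaluated only when $T_{\min}\ge T_0$.
\end{theorem}

\begin{proof}
Take an integer $k\ge\max\{3,T_0,\ln m\}$ and put $k'=n^2k$. In view of Proposition~\ref{pr:descent}, it suffices to bound $R^*(\T^P)$ from above for every $P$.

\textbf{Step 1: the regret of SAA.} Fix $\Q$, and let $\xi_a$ be the true mean of $c_a$ minus its sample mean. If $x^*$ is optimal, the regret of SAA is at most $\E\max_x\xi^\top(x-x^*)=\E\max_x\xi^\top x$. Split the support of each decision into three parts: the blocks of the arcs that its path shares with $P$, its other indices in $\mathcal N(P)$, and its indices outside $\mathcal N(P)$.

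The sums of $\xi_a$ over the first parts are the values of one martingale with $h$ steps and final variance at most $hB/(4k)$. By Doob's inequality their expected maximum is at most $\sqrt{hB/k}$. The third parts contribute at most $n/(2\sqrt{k'})=1/(2\sqrt k)$. Suppose that there are at most $K$ distinct second parts, each with at most $B'$ elements. Then \eqref{eq:max} gives
\begin{equation}\label{eq:saa}
R^*(\T^P)\le\frac1{\sqrt k}\Big(\sqrt{hB}+\sqrt{B'\ln K/2}+\tfrac12\Big).
\end{equation}

\textbf{Step 2: part (i).} Let $B=1$, and give each arc its own index. Merging all leaves into one destination turns the tree into a shortest path instance. A second part is either empty or the single arc by which a path leaves $P$. Thus we may take $B'=1$ and $K=hm$, and $\ln K=\ln(8h^4)\le4h$. By \eqref{eq:saa}, $R^*(\T^P)\le3\sqrt{h/k}$. Proposition~\ref{pr:descent} gives $\Pi\ge\sqrt{h\ln m}/21=\sqrt{\ln N}/21$.

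\textbf{Step 3: part (ii).} Let $B=\lceil h\ln m\rceil$, and identify $\A$ with $[h]\times[B]\times[h]\times[m]$. Give each inner node $w$ independent uniform labels $\kappa_w(1),\dots,\kappa_w(B)\in[h]$. If the arcs leaving $w$ lie on level $t$, the $j$th of them receives the block
\[
\{(t,i,\kappa_w(i),j):\ i\in[B]\}.
\]
This is a block tree. For two paths, consider the levels $t$ on which their arcs leave different nodes $w\ne w'$. Count the pairs $(t,i)$ with $\kappa_w(i)=\kappa_{w'}(i)$. The count is binomial, with at most $hB$ trials and success probability $1/h$. It reaches $4B$ with probability at most $e^{(e-1)B-4B}<e^{-2B}$. There are at most $m^{2h}\le e^{2B}$ pairs of paths, so we can fix labels for which every count is below $4B$.

A second part now consists of at most one sibling block and fewer than $4B$ indices on later levels. With $B'=5B$ and $K=m^h$, inequality \eqref{eq:saa} gives $R^*(\T^P)\le3\sqrt{hB\ln m/k}$. Hence $\Pi\ge\sqrt h/21$. Finally $n=8h^5B\le16h^6\ln n$, which yields the stated bound.
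\end{proof}

\begin{theorem}\label{th:price}
The supremum of $\Pi$ over balanced instances with at most $N$ vertices is $\Theta(\sqrt{\ln N})$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:upper} and Proposition~\ref{pr:bench} give $\Pi\le16\cdot7400\sqrt{\ln(eN)}$. For the lower bound, apply Theorem~\ref{th:lower}(i) with the largest $h$ such that $(8h^3)^h\le N$. Consecutive values of $h\ln(8h^3)$ differ by a factor of at most $4$, so $\Pi\ge\sqrt{\ln N}/42$. For $N<8$ it suffices that $\Pi\ge1$.
\end{proof}

\textbf{Equal sample sizes.} When $k'=k$, the hypothesis of Proposition~\ref{pr:descent} holds for every rule. Also $v(k\mathbf 1)\le2hB/k$. Together with Proposition~\ref{pr:bench}, this shows that every block tree satisfies
\begin{equation}\label{eq:complete}
\frac h7\sqrt{\frac{B\ln m}k}\le R^*(k\mathbf 1)\le h\sqrt{\frac{B\ln m}k}\qquad\text{for }k\ge\ln m.
\end{equation}
The bound of Theorem~\ref{th:upper} has the same order. Thus, on the instances of Theorem~\ref{th:lower}, the rule $\hat x_M$ is minimax up to an absolute constant at every common sample size $k\ge\max\{3,\ln m\}$. This answers \textbf{Q3}.

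\textbf{Truncation of the data.} By Proposition~\ref{pr:descent} and \eqref{eq:complete}, every monotone rule has $R(\hat x,\T^P)\ge R^*(k\mathbf 1)/7$ for some $P$. In the shortest path instance only $hm$ of the at least $m^h$ arcs have the small sample size $k$, and $k'$ may be arbitrarily large. Still, a monotone rule gains at most a factor of $7$ over the best rule that truncates all samples to size $k$.

\textbf{Rules with small regret.} Conversely, on that instance any rule whose worst-case regret stays below $\frac1{21}\sqrt{\ln N}\,R^*(\T)$ for all $\T$ must sometimes be harmed by additional data. The proof shows that SAA is not monotone there once $h$ is large. The effect reported in \cite{KS} is therefore unavoidable for every nearly minimax method.

\section{Conclusion}\label{sec:conclusion}
For every linear mixed-integer program one can guarantee that no observation of any cost coefficient increases the expected loss, while keeping the standard regret bound up to a constant. Relative to the minimax regret, this guarantee costs a factor of order $\sqrt{\ln N}$ on the worst balanced instances.

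The results are statistical rather than computational. The rule $\hat x_M$ is randomized, involves all vertices and has large constants; we make no claim about its running time or practical performance. It would be useful to find a monotone rule that needs only polynomially many calls to a solver for the nominal problem. Our proof also uses the independence in Assumption \textbf{A3}, so it does not cover correlated entries of partially observed records. Finally, since $N\le2^n$ for binary programs, the exponent of the worst price as a function of $n$ lies between $1/12$ and $1/2$. We do not know its value.

\begin{thebibliography}{99}\small
\bibitem{KS} S.~S. Ketkov and A.~S. Shilov, On a class of data-driven mixed-integer programming problems under uncertainty: a distributionally robust approach, arXiv:2105.14139.
\bibitem{VP} B.~P.~G. Van Parys, P. Mohajerin Esfahani and D. Kuhn, From data to decisions: distributionally robust optimization is optimal, \emph{Management Science} 67, 2021.
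\bibitem{Sutter} T. Sutter, B.~P.~G. Van Parys and D. Kuhn, A Pareto dominance principle for data-driven optimization, arXiv:2010.06606.
\bibitem{BVP} A. Bennouna and B.~P.~G. Van Parys, Learning and decision-making with data: optimal formulations and phase transitions, arXiv:2109.06911.
\bibitem{Kleywegt} A.~J. Kleywegt, A. Shapiro and T. Homem-de-Mello, The sample average approximation method for stochastic discrete optimization, \emph{SIAM Journal on Optimization} 12, 2002.
\bibitem{Xiao} C. Xiao et al., On the optimality of batch policy optimization algorithms, arXiv:2104.02293.
\bibitem{TW} Y.~L. Tong and D.~E. Wetzell, On the behaviour of the probability function for selecting the best normal population, \emph{Biometrika} 66, 1979.
\bibitem{Peng} Y. Peng, C.-H. Chen, M.~C. Fu and J.-Q. Hu, Non-monotonicity of probability of correct selection, \emph{Winter Simulation Conference}, 2015.
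\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}, Springer, 1996.
\bibitem{Viering} T. Viering, A. Mey and M. Loog, Open problem: monotonicity of learning, \emph{Conference on Learning Theory}, 2019.
\bibitem{Mhammedi} Z. Mhammedi, Risk-monotonicity in statistical learning, arXiv:2011.14126.
\bibitem{Pestov} V. Pestov, A universally consistent learning rule with a universally monotone error, \emph{Journal of Machine Learning Research} 23, 2022.
\bibitem{Bousquet} O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran and U. Stemmer, Monotone learning, \emph{Conference on Learning Theory}, 2022; arXiv:2202.05246.
\bibitem{Schlag} K.~H. Schlag, Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits, \emph{Journal of Economic Theory} 78, 1998.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}, Cambridge University Press, 2006.
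\bibitem{GR} L. Goldstein and G. Reinert, Stein's method and the zero bias transformation with application to simple random sampling, \emph{Annals of Applied Probability} 7, 1997.
\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.
\bibitem{Littlestone} N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, \emph{Machine Learning} 2, 1988.
\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{Journal of the American Statistical Association} 58, 1963.
\end{thebibliography}

\appendix
\section{Supplementary material}\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{pr:bench}]
Let $\xi_a$ be the true mean of $c_a$ minus its sample mean, and let $x^*\in V$ be optimal. The regret of SAA is at most $\E\max_{x\in V}\xi^\top(x-x^*)$. Hoeffding's bound and \eqref{eq:max} with $\nu=v(\T)$ give the first assertion.

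For the second, let $x,x'\in V$ attain $v=v(\T)$, and put $\beta_a=\Delta_a(x_a-x_a')/(4T_a\sqrt v)$. Then $\sum_aT_a\beta_a^2=1/16$. Under $\Q^\pm$, let $c_a=\overline z_a$ with probability $\frac12\pm\beta_a$, and $c_a=\underline z_a$ otherwise. As the instance is balanced, $f(y,\Q^\pm)$ equals a constant plus $\pm\varphi(y)$ on $X$, where $\varphi(y)=\sum_a\beta_a\Delta_ay_a$. For every decision, the two optimality gaps therefore add up to
\[
\max_X\varphi-\min_X\varphi\ge\varphi(x)-\varphi(x')=\sqrt v/4.
\]
The squared Hellinger affinity of the two laws of the data is $\prod_a(1-4\beta_a^2)^{T_a}\ge3/4$. Their total variation distance is thus at most $\sqrt{1-3/4}=1/2$. Hence the two regrets of any rule add up to at least $\sqrt v/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:feasible}]
Clearly $\sum_xP_x=1$. Fix the data; all expectations below are conditional on them. The function $\psi(t)=t_++Nt_-$ is convex and positively homogeneous, hence subadditive. We have $NP_x\ge1-\sum_{x'}\psi(\bar p_{x'})$. By Jensen's inequality it suffices to prove
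\begin{equation}\label{eq:goal}
\E\sum_x\psi(p_x)\le1.
\end{equation}

\textbf{Step 1: concentration.} Let $\hat\theta$ be defined like $\theta$, with the full sample means in place of the true means. Then $\sum_x\hat\theta_x=0$. Put
\[
M=\max\{b,\max_x\hat\theta_x\},\qquad\omega=\max_{i\in[3],\,x\in V}|Y_x^i-\hat\theta_x|.
\]
Note that $M$ is determined by the data. Hoeffding's bound for sampling without replacement gives $\E e^{t(Y_x^i-\hat\theta_x)}\le e^{t^2\ell}$. Therefore
\begin{equation}\label{eq:omega}
\E e^{3\omega}\le6Ne^{9\ell}.
\end{equation}
Since $L+b=\ln\big(e^b+\sum_xe^{Y_x^1-11s_x}\big)$, we have
\[
-\omega-11\ell\le L+b-M\le\omega+\ell.
\]
Moreover $Y_x^1=L+b+11s_x+\ln\pi_x$ and $|Y_x^i-Y_x^1|\le2\omega$. Setting $D_x=3\omega+12\ell+\ln(1/\pi_x)$, we obtain
\begin{equation}\label{eq:D}
|Y_x^2-M|\le D_x,\qquad|Y_x^3-M|\le D_x,\qquad1+L\le M-(b-1)+D_x.
\end{equation}
By \eqref{eq:omega} and the inequality $D\le23\ell+e^{D-23\ell}$,
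\begin{equation}\label{eq:Dmom}
\E\sum_x\pi_xe^{D_x}=Ne^{12\ell}\,\E e^{3\omega}\le e^{23\ell},\qquad\E\sum_x\pi_xD_x\le23\ell+1.
\end{equation}

\textbf{Step 2: the main term.} We claim that, for every $x\in V$,
\begin{equation}\label{eq:main}
\psi(Y_x^3)(1+L)\,g_x(Y^2,s)\le1-\frac{b-1}M+\frac{16D_x+864N\eps e^{D_x}}M.
\end{equation}
Put $d=D_x/M$, and suppose first that $d\le\frac12$. Then $Y_x^3>0$, and $(1+d)/(1-d)^2\le1+10d$ by convexity. By \eqref{eq:D}, the left-hand side of \eqref{eq:main} is at most
\[
\Big(1-\frac{b-1}M+d\Big)(1+10d)\le1-\frac{b-1}M+16d.
\]
Suppose next that $d>\frac12$. Then \eqref{eq:D} gives $|Y_x^3|\le3D_x$ and $1+L\le3D_x$. Since $g_x\le1$, the left-hand side is at most $9ND_x^2\le18ND_x^3/M$. As $D_x>b/2$, we have $D_x^3\le48e^{D_x/2}\le48\eps e^{D_x}$. This proves \eqref{eq:main}, because $1-(b-1)/M\ge0$.

Multiply \eqref{eq:main} by $\pi_x$, sum over $x\in V$, and use $\sum_{x\in V}\pi_x\le1$, \eqref{eq:Dmom} and \eqref{eq:small}. The first term of \eqref{eq:p} contributes at most
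\[
1-\frac{b-1}M+\frac{16(23\ell+1)+1}M=1-\frac{32\ell-18}M
\]
to the left-hand side of \eqref{eq:goal}.

\textbf{Step 3: the reserve term.} Since $\sum_x\hat\theta_x=0$, we have $|\hat\theta_x|\le NM$, and so $|Y_x^3|\le NM(1+\omega)$. Let $M'=\max\{\Lambda,\max_xY_x^2\}$. Then $M\le M'+\omega\le M'(1+\omega)$, and hence $g_\circ(Y^2,s)\le(M')^{-2}\le(1+\omega)^2/M^2$. By \eqref{eq:omega} and \eqref{eq:small},
\[
\E\sum_x\psi(Y_x^3)\,\eps\gamma\,g_\circ(Y^2,s)\le\frac{2N^3\eps}M\,\E(1+\omega)^3\le\frac{12N^4\eps e^{9\ell}}M\le\frac1M.
\]
The two contributions add up to at most $1-(32\ell-19)/M\le1$, which proves \eqref{eq:goal}.
\end{proof}

\end{document}
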